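# Adaptive seeding for pairwise profit in social networks: a tight fourth-root gap for few seeds or few rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the profit maximization problem of Gao, Gu, Yu, Du and Wu, influence spreads by independent cascade and profit is earned on pairs of active users. We study how much full-adoption feedback can improve on the best non-adaptive seed set. For every directed network on $n$ nodes, every nonnegative profit function and every budget $k\ge2$, we prove that $r$ rounds of seeding gain a factor of at most $O(r^2n^{1/4}\log^{11}n)$. We also construct networks on which two seeds, placed in two rounds, gain a factor $\Omega(n^{1/4})$. Hence the worst-case gap is $n^{1/4}$, up to logarithmic factors, when the number of seeds or of rounds is at least two and at most polylogarithmic. The upper bound rests on a new maximal inequality for the weighted size of a cascade.

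**Keywords** Adaptivity gap · Profit maximization · Independent cascade · Pivotal edges · Social networks

## 1 Introduction

Viral marketing is usually evaluated by the number of users who adopt a product [12]. For products such as online games, revenue comes from users who play together. Gao et al. [8] model this by attaching a profit to each pair of active users. They let the marketer watch each cascade before choosing the next seed, and they analyze a sandwich policy through data-dependent ratios.

In their experimental section they ask how much better adaptive policies can be than non-adaptive ones, and they compare the two on data sets. We study the worst case of this question, which limits what any improvement of their policy can achieve. The contributions are the following.

- On every network and for every budget $k\ge2$, an $r$-round policy earns at most $O(r^2n^{1/4}\log^{11}n)$ times the non-adaptive optimum. The policies of [8] are the case $r=k$.
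- For $n\ge32k$, two rounds can gain a factor $\Omega((n/k)^{1/4})$. The worst-case adaptivity gap of the problem in [8] is therefore $n^{1/4+o(1)}$ whenever $2\le k\le n^{o(1)}$.
- Take $n$ nonnegative node weightings, each giving every single-seed cascade expected weight at most 1. We prove that the largest of the $n$ weights of one cascade has expectation $O(n^{1/4}\log^{11}n)$.

We do not determine the dependence on $k$ when $k$ is a power of $n$.

Section 2 reviews earlier work, and Sect. 3 defines the problem. Section 4 gives the lower bound. The maximal inequality is proved in Sect. 5 and applied in Sect. 6.

## 2 Related work

Kempe et al. [12] formulate influence maximization, and Golovin and Krause [9] treat its adaptive version. Under full-adoption feedback, Chen and Peng [5] bound the adaptivity gap on special graphs. For general directed graphs, D'Angelo et al. [6] prove the bound $\lceil n^{1/3}\rceil$, which de Azevedo and Hennebelle [2] improve to $O(\log n/\log\log n)$. These results concern objectives that add over nodes. Wang et al. [16] study pairwise objectives without feedback. Gupta et al. [11] study maxima of linear objectives when the probed items are independent.

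The closest result to our maximal inequality is due to Sadeh et al. [15]. They bound the variance of a cascade by the product of its depth, its mean and the largest single-seed influence. They show tightness on a critical binary tree, and our lower bound uses the same critical branching effect. Our upper bound differs in two respects. First, it has no depth parameter. Second, the weighting may be chosen after the cascade is observed.

Several ingredients are classical. The first half of Lemma 2 is the fluctuation argument of Newman [13] and Aizenman et al. [1], used for decision trees in [14]. Its second half decomposes a connection at successive pivotal edges, as in Menshikov's argument (see [10]). Backward searches are standard in influence maximization [4]. Benjamini et al. [3] use unpredictability to control intersections of paths that they construct. Here we have to prove that an arbitrary cascade is unpredictable.

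## 3 The adaptivity gap of profit maximization

### 3.1 Problem definition

Let $G=(V,E)$ be a simple directed graph on $n$ nodes. Each edge $e$ is independently *live* with probability $p_e$ and *dead* with probability $q_e=1-p_e$. Let $\omega_e$ be the indicator that $e$ is live. Let $I(S)$ be the set of nodes reachable from $S$ by live edges, including $S$. For a symmetric profit function $c\ge0$, put

$$f(S)=\mathbb E\sum_{\{u,v\}\subseteq I(S),\ u\ne v}c(u,v).$$

**Definition 1** An *$r$-round policy* seeds $r$ sets in succession, with at most $k$ seeds in total. After each round it observes the states of all edges leaving active nodes. Its profit is the sum of $c$ over the pairs active at the end. We write $\mathrm{OPT}_r$ for the best expected profit of such a policy.

Thus $\mathrm{OPT}_1=\max_{|S|\le k}f(S)$, and $\mathrm{OPT}_k$ is the adaptive optimum of [8]. The *adaptivity gap* is $\mathrm{OPT}_k/\mathrm{OPT}_1$. We assume that $k\ge2$ and that some pair has positive profit, so $\mathrm{OPT}_1>0$.

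### 3.2 Preliminaries

Harris' inequality [10] states that increasing events in a product space are positively correlated, as are decreasing events. Freedman's inequality [7] states that a martingale $M$ with increments bounded by 1 and predictable quadratic variation $\langle M\rangle$ satisfies

$$\mathbb P(M_s-M_0\ge a,\ \langle M\rangle_s\le v)\le\exp\big(-a^2/(2v+2a)\big).$$

We also use the discrete form of Khas'minskii's lemma.

**Lemma 1** *Let $Y_j\ge0$ be a finite sequence, with $Y_j$ measurable with respect to $\mathcal F_{j-1}$. If $\mathbb E[\sum_{j>s}Y_j\mid\mathcal F_s]\le\beta$ for all $s$, then $\mathbb P(\sum_jY_j>2\beta a)\le2e^{-a}$.*

*Proof* Conditioning repeatedly gives $\mathbb E(\sum_jY_j)^l\le l!\sum_{j_1\le\dots\le j_l}\mathbb E[Y_{j_1}\cdots Y_{j_l}]\le l!\beta^l$. Hence $\mathbb E\exp(\sum_jY_j/2\beta)\le2$. □

## 4 Lower bound

**Theorem 1** *For $k\ge2$ and $n\ge32k$, there is an acyclic instance on $n$ nodes with profits in $\{0,1\}$ such that*

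$$\mathrm{OPT}_2\ge\tfrac1{240}\lfloor(n/2k)^{1/4}\rfloor\,\mathrm{OPT}_1.$$

*Proof* Let $T=\lfloor(n/2k)^{1/4}\rfloor\ge2$. A *channel* has $T$ layers of $T^2$ nodes. Every node has an edge of probability $T^{-2}$ to every node of the next layer.

A *gadget* has a root, $T$ channels and one isolated *selector* for each channel. The root has an edge of probability $T^{-2}$ to every first-layer node. A selector has profit 1 with each last-layer node of its channel, and all other profits are zero. A gadget has at most $3T^4$ nodes. Take $\lfloor k/2\rfloor$ gadgets and pad with isolated nodes.

Seed a root, and let $Z_i$ count the active nodes in layer $i$ of one channel, with $Z_0=1$. Given $Z_i$, the variable $Z_{i+1}$ is binomial with parameters $T^2$ and $1-(1-T^{-2})^{Z_i}$. Therefore

$$Z_i-\frac{Z_i(Z_i-1)}{2T^2}\le\mathbb E[Z_{i+1}\mid Z_i]\le Z_i,\qquad\mathbb E[Z_{i+1}(Z_{i+1}-1)\mid Z_i]\le Z_i^2.$$

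By induction $\mathbb E[Z_i(Z_i-1)]\le i$, and so $3/4\le\mathbb EZ_T\le1$. Likewise, a seed inside a channel reaches at most one last-layer node in expectation.

For a fixed seed set, the roots thus contribute at most 1 for each seeded selector, and each channel seed contributes at most 1. Hence $\mathrm{OPT}_1\le k$.

Let $\vartheta_i$ be the probability that a node reaches the layer $i$ steps ahead of it in a given channel. By Harris' inequality,

$$\vartheta_{i+1}\le1-(1-\vartheta_i/T^2)^{T^2}\le\vartheta_i-\vartheta_i^2/4.$$

So $1/\vartheta_{i+1}\ge1/\vartheta_i+1/4$. This gives $\vartheta_T\le4/(T+4)$ and $(1-\vartheta_T)^T\ge e^{-4}$.

Now seed all roots in the first round. In the second round, seed in each gadget the selector of the first channel whose last layer was reached, if there is one. The channels are independent, so each gadget earns in expectation

$$\sum_{i=0}^{T-1}(1-\vartheta_T)^i\,\mathbb EZ_T\ge\tfrac34e^{-4}T\ge T/80.$$

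There are at least $k/3$ gadgets. □

## 5 A maximal inequality for cascades

**Definition 2** A weighting $w:V\to\mathbb R_{\ge0}$ is *normalized* if $\mathbb E\,w(I(z))\le1$ for every node $z$, where $w(S)=\sum_{v\in S}w(v)$.

A normalized weighting satisfies $w\le1$, and it stays normalized in every subgraph. In this section $\Lambda=C_0\ln^2n$ for a large absolute constant $C_0$, and $n$ is sufficiently large.

The proof follows the variance of $w(I(x))$, which is carried by the edges that are pivotal for reaching weighted targets. An independent second cascade rarely meets these edges, because its own expected weight is at most 1. We show that such meetings do not come in large clumps. The variance must then be spread thinly over the nodes, which bounds it by about $\sqrt n$.

### 5.1 Pivotal edges

Declare each live edge $e$ *fragile* independently with probability $q_e$. Let $B$ be a set of sources and $t$ a target. A live edge is *pivotal* if $B$ reaches $t$ but does not reach it without that edge. All live paths from $B$ to $t$ use the pivotal edges in the same order, and these edges have distinct tails. Let $\gamma(B,t)$ be the set of fragile pivotal edges.

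Let $R(g)$ be the set of nodes that reach $t$ without using the edge $g$. For pivotal $g$, the only live edge entering $R(g)$ is $g$. If $g'$ is a pivotal edge nearer to $B$, then $R(g')$ contains both $R(g)$ and the tail of $g$.

**Lemma 2** *Consider a graph with at most $n$ nodes, and fix $B$, $t$ and a node set $H$. List the edges of $\gamma(B,t)$ with tail in $H$ as $g_1,g_2,\dots$, starting nearest to $t$. With probability at least $1-n^{-20}$, all $i<i'$ satisfy*

$$i'-i\le\Lambda\,|H\cap(R(g_{i'})\setminus R(g_i))|^{1/2}.$$

*Proof* Fix $1\le N\le n$. Put $\beta=30\sqrt{N+1}\ln n$ and $\ell=\lceil2\beta\rceil$. We first prove

$$\mathbb P(g_\ell\text{ exists},\ |H\cap R(g_\ell)|\le N)\le\tfrac12\mathbb P(t\in I(B))+n^{-29}.\tag{1}$$

Grow a set backwards from $\{t\}$. At each step, query an unqueried edge entering the set, and add its tail if it is live. Stop when no such edge remains or the set has more than $N$ nodes of $H$. Let $\xi$ be the sum of $\omega_e-p_e$ over the queried edges with tail in $H$.

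At most $N+1$ of these edges are live. With $\varepsilon=(N+1)^{-1/2}$, the product of $(1+\varepsilon)^{\omega_e}e^{-\varepsilon p_e}$ over them has expectation at most 1. Since $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, we get $\mathbb Ee^{\varepsilon\xi}\le e^{1/2}$. Hence $\mathbb P(\xi>\beta)\le2n^{-30}$. Also $\xi\le n$.

Call $e$ *decisive* if switching its state changes whether $t\in I(B)$. Being queried and being decisive do not depend on $\omega_e$. Summing over edges with tail in $H$ gives

$$\sum_ep_eq_e\,\mathbb P(e\text{ is queried and decisive})=\mathbb E[\xi\mathbf 1_{t\in I(B)}]\le\beta\,\mathbb P(t\in I(B))+2n^{-29}.$$

A pivotal edge $g$ with $|H\cap R(g)|\le N$ is always queried, because the search stays inside $R(g)$ until it queries $g$. The left side therefore bounds the expected number of $i$ with $|H\cap R(g_i)|\le N$. Markov's inequality gives (1).

Now fix $i$. Let $\mathcal E_l$ be the event that $g_{i+l\ell}$ exists and $|H\cap(R(g_{i+l\ell})\setminus R(g_i))|\le N$. Partition $\mathcal E_l$ according to the edge $g_{i+l\ell}=(u,z)$, the set $R=R(g_{i+l\ell})$, and the states and fragility marks of all edges with head in $R$.

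Given those states, the only remaining condition is that $B$ reaches $u$ in $G-R$, and this graph is independent of them. The pivotal edges nearer to $B$ are exactly the pivotal edges for $(B,u)$ in $G-R$. Their backward sets there are $R(\cdot)\setminus R$. Apply (1) in $G-R$ and sum over the parts. There are at most $n^2$ choices of $(u,z)$, so

$$\mathbb P(\mathcal E_{l+1})\le\tfrac12\mathbb P(\mathcal E_l)+n^{-27}.$$

For $l=\lceil27\log_2n\rceil$ we obtain $\mathbb P(\mathcal E_l)\le3n^{-27}$, while $l\ell\le\Lambda\sqrt N$. The set in the statement is nonempty, since it contains the tail of $g_i$. A union bound over $i,N\le n$ finishes the proof. □

**Lemma 3** *In the same setting, a normalized $w$ satisfies*

$$\sum_tw(t)\,\mathbb E\,\#\{g\in\gamma(B,t):\mathrm{tail}(g)\in H\}\le2\Lambda\sqrt{|H|\,\mathbb Ew(I(B))}+n^{-18}.$$

*Proof* Let $h_t$ count the nodes of $H$ that reach $t$. Outside the exceptional event of Lemma 2, the count for $t$ is at most $2\Lambda\sqrt{h_t}\,\mathbf 1_{t\in I(B)}$. Normalization gives $\sum_tw(t)\mathbb Eh_t\le|H|$. Apply Cauchy–Schwarz. □

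### 5.2 Depth-first search

Fix a node $x$, and reveal $X=I(x)$ by depth-first search with a fixed tie-breaking rule. Step $j$ queries a new edge $e_j=(u_j,z_j)$ with an undiscovered head. Its tail is the most recently discovered node that has such an edge. Write $p_j,q_j,\omega_j$ for the quantities attached to $e_j$. Add idle steps, which contribute zero to all sums, so that there are exactly $n^2$ steps.

Let $\mathcal F_s$ record which of the first $s$ queried edges are live. It does not record fragility. Let $B_s$ be the discovered set, and let $G_s$ consist of the unqueried edges with head outside $B_s$. Given $\mathcal F_s$, the edges of $G_s$ have their original law.

Write $\gamma_t=\gamma(\{x\},t)$. The search queries every edge of $\gamma_t$, in path order. Those queried after time $s$ form exactly $\gamma(B_s,t)$ in $G_s$. For such an edge $g$, the set $R(g)$ avoids $B_s$, so it is the same in $G$ and in $G_s$.

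Let $\tau\le n^2$ be a stopping time, and let $w$ be an $\mathcal F_\tau$-measurable normalized weighting. For $j>\tau$, let $m_j$ be the expected increase in $w(X)$, given $\mathcal F_{j-1}$, when $e_j$ is switched from dead to live. Put $m_j=0$ for $j\le\tau$. The gained nodes are reachable from $z_j$ in $G-B_{j-1}$, so $0\le m_j\le1$. For $j>\tau$,

$$\mathbb E\Big[\sum_tw(t)\mathbf 1_{e_j\in\gamma_t}\Bigm|\mathcal F_{j-1}\Big]=p_jq_jm_j.\tag{2}$$

After $\tau$, the martingale $\mathbb E[w(X)\mid\mathcal F_j]$ has increments $m_j(\omega_j-p_j)$. Define the predictable *clock* $\theta_j$ and the remaining variance $\sigma^2$ by

$$\theta_j=\sum_{i\le j}p_iq_im_i^2,\qquad\sigma^2=\mathbb E\theta_{n^2}=\mathbb E\operatorname{Var}(w(X)\mid\mathcal F_\tau).$$

Suppose that $j>\tau$ and $e_j$ is live. Let $X_j$ be the set reachable from $z_j$ in $G-B_{j-1}$. The steps immediately after $j$ carry out a complete search of $X_j$ in that graph. We call these steps the *descendants* of $j$.

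For $i\ge j$, put $\Phi^j_i=\mathbb E[w(X_j)\mid\mathcal F_i]$. This nonnegative martingale starts at a value at most 1. Its increments are $m_i'(\omega_i-p_i)$, with $0\le m_i'\le1$. For a descendant $i$ we have $m_i\le m_i'$, because a node gained by $X$ when $e_i$ becomes live is also gained by $X_j$.

Let $D\ge1$, and let $\rho\ge j$ be a stopping time no later than the first time that $\Phi^j\ge D$. Then $\Phi^j_\rho\le2D$, so optional stopping gives

$$\mathbb P(\Phi^j_\rho\ge D\mid\mathcal F_j)\le\frac1D,\qquad\mathbb E\Big[\sum_{j<i\le\rho}p_iq_im_i'^2\Bigm|\mathcal F_j\Big]\le2D.\tag{3}$$

### 5.3 Marked steps

In Sects. 5.3–5.5 we assume

$$\sigma^2\ge\sqrt n\qquad\text{and}\qquad\mathbb E\,w(X)^2\le\Lambda\sigma^2.\tag{4}$$

Steps with $m_j\le1/n$ contribute at most $1/4$ to $\sigma^2$. Hence, for some number $m\in[1/n,1]$, the steps with $m/2<m_j\le m$ contribute $\Omega(\sigma^2/\log n)$.

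For each node $u$, take the expected sum of $p_jq_jm_j$ over those of these steps that have $u_j=u$. Discard the nodes for which this is at most $n^{-2}$. Divide the rest into $O(\log n)$ ranges of the form $(\nu,2\nu]$, and keep the range with the largest total.

Call step $j$ *marked* if $m/2<m_j\le m$ and $u_j$ is in the kept range. Put

$$a_j=p_jq_jm_j\mathbf 1_{j\text{ marked}},\qquad\mu_s(u)=\mathbb E\Big[\sum_{j>s,\ u_j=u}a_j\Bigm|\mathcal F_s\Big],\qquad A=\sum_u\mu_0(u).$$

By construction,

$$\mu_0(u)\in\{0\}\cup(\nu,2\nu],\qquad A\ge\frac{\sigma^2}{\Lambda m}\ge1,\qquad a_j\le\frac2mp_jq_jm_j^2.\tag{5}$$

**Lemma 4** *If $j>\tau$ and $e_j$ is live, then every nonempty $Z\subseteq V$ satisfies*

$$\mathbb E\Big[\sum_{i\text{ descendant of }j,\ u_i\in Z}a_i\Bigm|\mathcal F_j\Big]\le8\Lambda(|Z|/m)^{1/3}.$$

*Proof* For descendants, $a_i\le p_iq_im_i'$. Apply (2) and Lemma 3 to the search of $X_j$. They show that the terms after any time $s\ge j$ have conditional expectation at most $2\Lambda\sqrt{|Z|\Phi^j_s}+n^{-18}$.

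Put $D=(m^2|Z|)^{1/3}$. If $D\le1$, take $s=j$ and use $\sqrt{|Z|}\le(|Z|/m)^{1/3}$. Otherwise split the sum at the first time that $\Phi^j\ge D$. By (3) and (5), its expectation is at most

$$\frac{4D}m+\frac{2\Lambda\sqrt{2D|Z|}+n^{-18}}D\le8\Lambda(|Z|/m)^{1/3}.\qquad\square$$

For $Q\ge1$, put $D_Q=\Lambda^2\sqrt Q/m$. A marked step $j$ is *$Q$-explosive* if $e_j$ is live and $\Phi^j_i\ge D_Q$ at some time $i\ge j$ with $\theta_i-\theta_j\le Q$.

**Lemma 5** *For every $Q\ge1$,*

$$\mathbb E\sum_{j\ Q\text{-explosive}}\ \sum_tw(t)\mathbf 1_{e_j\in\gamma_t}\le6A/\Lambda.$$

*Proof* Condition on $\mathcal F_j$, with $j$ marked and $e_j$ live. Let $W$ be the weight of the targets for which $e_j$ is pivotal, and let $W_i=\mathbb E[W\mid\mathcal F_i]$. Then $W_j=m_j$. Write $W_i-W_{i-1}=\delta_i(\omega_i-p_i)$.

The variable $W$ equals $w(X)$ minus the weight reachable without $e_j$. The subtracted term is increasing in every edge, so $\delta_i\le m_i$.

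Let $\rho$ be the first $i\ge j$ at which $i=n^2$, or $\Phi^j_i\ge D_Q$, or $\theta_{i+1}-\theta_j>Q$. Put $\Sigma=\sum_{j<i\le\rho}p_iq_i(\delta_i^+)^2$. Then $\Sigma\le Q$. We claim that

$$\mathbb E\Sigma\le5m_j\sqrt Q.$$

The function $\varphi(y)=4Q-((2\sqrt Q-y)^+)^2$ is concave and nonnegative on $[0,\infty)$, so $\varphi(W_i)$ is a supermartingale. If $W_{i-1}\le\sqrt Q$ and $\delta_i>0$, both possible values of $W_i$ lie in $[0,2\sqrt Q]$, and the drift is exactly $-p_iq_i\delta_i^2$. Such steps contribute at most $\varphi(m_j)\le4m_j\sqrt Q$ to $\mathbb E\Sigma$. The other steps contribute only if $W_i$ exceeds $\sqrt Q$ at some time, which has probability at most $m_j/\sqrt Q$. Since $\Sigma\le Q$, the claim follows.

By Cauchy–Schwarz and (3),

$$\mathbb E[W_\rho\Phi^j_\rho]=m_j\Phi^j_j+\mathbb E\sum_{j<i\le\rho}p_iq_i\delta_im_i'\le m_j+\big(10m_j\sqrt Q\,D_Q\big)^{1/2}.$$

Step $j$ is $Q$-explosive exactly when $\Phi^j_\rho\ge D_Q$. Dividing by $D_Q$ and using $m<2m_j$ gives $\mathbb E[W\mathbf 1_{j\ Q\text{-explosive}}]\le6m_j/\Lambda$. Multiply by the probability $p_jq_j$ that $e_j$ is fragile, and sum over $j$. □

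### 5.4 Most marked steps are unpredictable

Put $K=\Lambda^7$.

**Definition 3** A marked step $j$ is *$Q$-foreseen* if there is a time $s$ with $\tau\le s<j$ such that $\theta_j-\theta_s>Q$ and $\mu_s(u_j)>K/\sqrt Q$.

This property is determined by $\mathcal F_{j-1}$.

**Lemma 6** *For every $Q\ge K^2$, we have $\mathbb E\sum_{j\ Q\text{-foreseen}}a_j\le9A/\Lambda$.*

*Proof* Let $H_s$ be the set of nodes $u$ with $\mu_{s'}(u)>K/\sqrt Q$ for some $s'\in[\tau,s]$. Each $\mu_s(u)$ is a nonnegative supermartingale, so

$$\mathbb E|H_{n^2}|\le A\sqrt Q/K.\tag{6}$$

For $b\ge1$, let $s_b$ be the last time $s$ with $\theta_s<bQ$. The clock is predictable, so $s_b$ is a stopping time, and $s_b\ge\tau$. *Block $b$* consists of the steps in $(s_b,s_{b+1}]$. Every $Q$-foreseen step $j$ lies in some block $b\ge1$ and has $u_j\in H_{s_b}$.

Let $\ell_{t,b}$ count the steps $j$ of block $b$ that are $Q$-foreseen, are not $Q$-explosive, and have $e_j\in\gamma_t$. By (2) and Lemma 5, it suffices to prove

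$$\mathbb E\sum_{t,b}w(t)\ell_{t,b}\le3A/\Lambda.$$

Call $(t,b)$ a *visit* if $\ell_{t,b}\ge1$.

*The weight of the visits.* Let $\eta=\mathbb E\sum_{\text{visits }(t,b)}w(t)$. In a visit, $t$ is discovered either in block $b$ or later. By (4), Cauchy–Schwarz and Markov's inequality, visits of the first kind contribute at most

$$\mathbb E[w(X)\mathbf 1_{\theta_{n^2}\ge Q}]\le\sqrt\Lambda\,\sigma^2/\sqrt Q.$$

For a visit of the second kind, put $s=s_{b+1}$, so that $s<n^2$. Let $j$ be a step counted by $\ell_{t,b}$. Then $t\in X_j$, so step $s+1$ is a descendant of $j$. Moreover $\Phi^j_s<D_Q$, since $\theta_s-\theta_j<Q$ and $j$ is not $Q$-explosive.

Let $j^*$ be the earliest step of the block that has a live edge and these last two properties. It is determined by $\mathcal F_s$ and does not depend on $t$. Since the search is depth-first, $X_j\subseteq X_{j^*}$. So all targets of such visits lie in $X_{j^*}$, whose expected weight given $\mathcal F_s$ is less than $D_Q$.

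The expected number of $b$ with $s_{b+1}<n^2$ is at most $\sigma^2/Q$. By (5),

$$\eta\le\frac{\sqrt\Lambda\,\sigma^2}{\sqrt Q}+\frac{D_Q\sigma^2}Q\le\frac{2\Lambda^3A}{\sqrt Q}.\tag{7}$$

*The length of the visits.* For a visit $(t,b)$, let $g$ and $g'$ be the first and last edges counted by $\ell_{t,b}$. Put

$$N_{t,b}=|H_{s_b}\cap(R(g)\setminus R(g'))|.$$

Apply Lemma 2 in $G_{s_b}$, given $\mathcal F_{s_b}$. It shows that $\ell_{t,b}\le1+\Lambda\sqrt{N_{t,b}}$, except with probability $n^{-20}$ for each pair $(t,b)$.

For fixed $t$, the backward sets are nested. Hence the sets $R(g)\setminus R(g')$ of different blocks are disjoint, and each node $u$ is counted at most once. If $u$ is counted, it reaches $t$ along a path that avoids $B_{s_b}$. This path also avoids $B_{s(u)}$, where $s(u)\le s_b$ is the first time that $u\in H_s$.

At the stopping time $s(u)$, the weighting $w$ is known and $G-B_{s(u)}$ is unexplored. The expected weight that $u$ reaches in this graph is at most 1. Therefore

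$$\mathbb E\sum_{\text{visits }(t,b)}w(t)N_{t,b}\le\mathbb E|H_{n^2}|.$$

Cauchy–Schwarz, (6) and (7) now give

$$\mathbb E\sum_{t,b}w(t)\ell_{t,b}\le\eta+\Lambda\big(\eta A\sqrt Q/K\big)^{1/2}+n^{-16}\le\frac{2A}{\Lambda^4}+\frac{\sqrt2A}\Lambda+n^{-16}\le\frac{3A}\Lambda.\qquad\square$$

Call a marked step *good* if it is not $Q$-foreseen for any $Q\in\{K^24^l:l\ge0\}$. Put $\zeta(u)=\sum_{j\text{ good},\ u_j=u}a_j$. The function $\zeta$ is supported on $X$. Only the $O(\log n)$ values $Q\le n^2$ matter, so Lemma 6 gives

$$A/2\le\sum_u\mathbb E\zeta(u)\le A.\tag{8}$$

**Lemma 7** *For every time $s$ and every $Z\subseteq V$,*

$$\mathbb E\Big[\sum_{j>s\text{ good},\ u_j\in Z}a_j\Bigm|\mathcal F_s\Big]\le9K^2m^{-1/3}|Z|^{2/3}.$$

*Proof* By conditioning at time $\max(s,\tau)$, we may assume $s\ge\tau$. Each target has at most one pivotal edge with tail $u$. If that edge is queried after $s$, then $u$ reaches the target in $G_s$. So (2) gives $\mu_s(u)\le1$, which settles the case $m|Z|<1$.

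Otherwise choose $Q=K^24^l$ with $K(m|Z|)^{1/3}\le\sqrt Q<2K(m|Z|)^{1/3}$. By (5), the steps with $\theta_j-\theta_s\le Q$ contribute at most $2Q/m$. Every other good step has $\mu_s(u_j)\le K/\sqrt Q$, so those steps contribute at most $K|Z|/\sqrt Q$ in expectation. Add the two bounds. □

### 5.5 Two independent cascades

Let $\Gamma_t$ be the set of tails $u_j$ of the marked steps with $e_j\in\gamma_t$, ordered along the path to $t$. Let $(X',\zeta')$ be a copy of $(X,\zeta)$ that is independent of the first search.

**Lemma 8** $\ \mathbb E\sum_tw(t)\mathbf 1_{\Gamma_t\cap X'\ne\emptyset}\le1$.

*Proof* Condition on $\mathcal F_\tau$, which fixes $w$, $B_\tau$ and $G_\tau$. If $X'$ meets $\Gamma_t$, then $B_\tau$ reaches $t$ in $G_\tau$ but not in $G_\tau-X'$. The probability of the latter event is

$$\mathbb P(B_\tau\text{ reaches }t\text{ in }G_\tau)-\mathbb P(B_\tau\text{ reaches }t\text{ in }G_\tau-X').$$

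Let $\omega'$ be the realization that generates $X'$. Given $X'$, the edges of $\omega'$ with tails outside $X'$ have their original law. Both probabilities are therefore unchanged if reachability is evaluated in $\omega'$.

In $\omega'$, a live path to $t$ that meets $X'$ forces $t\in X'$. So the difference is at most $\mathbb P(t\in X')$. Multiply by $w(t)$, sum over $t$, and use normalization. □

**Theorem 2** *Let $\tau\le n^2$ be a stopping time of the search, and let $w$ be an $\mathcal F_\tau$-measurable normalized weighting. If (4) holds, then $\sigma^2\le\Lambda^{10}\sqrt n$.*

*Proof* Put $J_t=\sum_{u\in\Gamma_t}\zeta'(u)$. By (2), (5) and (8),

$$\mathbb E\sum_tw(t)J_t=\sum_u\mu_0(u)\,\mathbb E\zeta(u)\ge\nu A/2.\tag{9}$$

For the second moment, define the deterministic kernel

$$\kappa_u(v)=\frac1\nu\,\mathbb E\sum_tw(t)\,\mathbf 1\{u,v\in\Gamma_t,\ v\text{ equals or follows }u\}.$$

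If $e_j,e_i\in\gamma_t$ and $j<i$, then $e_j$ is fragile and $i$ is a descendant of $j$. The expected sum of $p_jq_j$ over the marked steps with tail $u$ is at most $2\mu_0(u)/m$. Thus (2) and Lemma 4 give, for nonempty $Z$,

$$\sum_{v\in Z}\kappa_u(v)\le\frac{\mu_0(u)}\nu\Big(1+\frac{16\Lambda}m(|Z|/m)^{1/3}\Big)\le34\Lambda m^{-4/3}|Z|^{1/3}.$$

Hence the $l$-th largest value of $\kappa_u$ is at most $34\Lambda m^{-4/3}l^{-2/3}$.

Group the nodes by ranks $l\in[2^i,2^{i+1})$, and apply Lemma 7 to each group. The powers of $2^i$ cancel. For every $s$ we obtain

$$\mathbb E\Big[\sum_{j>s\text{ good}}a_j\kappa_u(u_j)\Bigm|\mathcal F_s\Big]\le\Lambda^{16}m^{-5/3}.$$

Put $\beta=\Lambda^{17}m^{-5/3}$. By Lemma 1, the bound $\sum_v\kappa_u(v)\zeta(v)\le\beta$ holds for all $u$, except with probability $2ne^{-\Lambda/2}$. Both $\kappa$ and $\zeta$ are polynomially bounded in $n$, so the exceptional event contributes at most 1 to the middle expectation below. Using (8),

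$$\mathbb E\sum_tw(t)J_t^2\le2\nu\,\mathbb E\sum_u\zeta(u)\sum_v\kappa_u(v)\zeta(v)\le2\nu(\beta A+1)\le4\nu\beta A.\tag{10}$$

If $J_t>0$, then $X'$ meets $\Gamma_t$. So Cauchy–Schwarz, Lemma 8, (9) and (10) give $(\nu A/2)^2\le4\nu\beta A$. That is, $\nu A\le16\beta$. Since $A\le2\nu n$, we get $A^2\le32\beta n$. Finally, by (5),

$$\sigma^2\le\Lambda mA\le\sqrt{32}\,\Lambda^{19/2}m^{1/6}\sqrt n\le\Lambda^{10}\sqrt n.\qquad\square$$

### 5.6 The maximal inequality

**Theorem 3** *For any family of at most $n$ normalized weightings $w_y$ and any node $x$,*

$$\mathbb E\max_yw_y(I(x))=O(n^{1/4}\log^{11}n).$$

*Proof* Let $M^y_s=\mathbb E[w_y(X)\mid\mathcal F_s]$. These martingales start at values at most 1 and have increments bounded by 1.

Fix $\lambda\in[1,n]$. Let $\tau$ be the first time $s$ at which $\operatorname{Var}(w_y(X)\mid\mathcal F_s)>\lambda^2$ for some $y$, and let $w$ be the first such $w_y$. Let $P_\lambda$ be the probability that such a time exists. If none exists, put $\tau=n^2$ and $w=0$. Then $\sigma^2\ge\lambda^2P_\lambda$.

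Before $\tau$, the expected remaining quadratic variation of each $M^y$ is at most $\lambda^2$. Lemma 1 gives $\langle M^y\rangle_\tau\le20\lambda^2\ln n$, except with probability $2n^{-10}$. By Freedman's inequality and a union bound, $M^y_\tau\le31\lambda\ln n$ for all $y$, except with probability $3n^{-8}$. This has two consequences:

$$\mathbb P\big(\max_yw_y(X)>31\lambda\ln n\big)\le P_\lambda+3n^{-8},\tag{11}$$

$$\mathbb Ew(X)^2\le\sigma^2+(31\lambda\ln n)^2P_\lambda+3n^{-6}.$$

By the second, either $\sigma^2<\sqrt n$ or (4) holds. With Theorem 2, we get $P_\lambda\le\Lambda^{10}\sqrt n/\lambda^2$ in both cases. Integrating (11) over $\lambda$ bounds the expected maximum by $O(\Lambda^5n^{1/4}\ln n)$. □

## 6 Upper bound

For a seed set $S'$, put $c_{S'}(u)=\sum_{v\ne u}c(u,v)\,\mathbb P(v\in I(S'))$. This is the expected profit between $u$ and a fresh cascade from $S'$. There are too many sets $S'$ to apply Theorem 3 directly. A greedy choice reduces them to $n$ weightings.

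**Lemma 9** *For every $S$ with $|S|\le k$,*

$$\mathbb E\max_{|S'|\le k}c_{S'}(I(S))=O(n^{1/4}\log^{11}n)\,\mathrm{OPT}_1.$$

*Proof* Let $h(S,S')=\mathbb Ec_{S'}(I(S))$. Harris' inequality gives $h(S,S')\le2f(S\cup S')$. The function $h$ is subadditive in each argument, and a set of size at most $k$ splits into three sets of size at most $\lfloor k/2\rfloor$. Hence

$$h(S,S')\le18\,\mathrm{OPT}_1\qquad\text{whenever }|S|,|S'|\le k.$$

For a set $Y$ and a node $y$, let $w_{y|Y}=c_{Y\cup\{y\}}-c_Y\ge0$. Start with $Y_0=\emptyset$. For $i=1,\dots,k$, choose $(y_i,z_i)$ to maximize

$$\mathbb E\,w_{y|Y_{i-1}}(I(S\cup\{z\})),$$

call the maximum $\Delta_i$, and put $Y_i=Y_{i-1}\cup\{y_i\}$. Telescoping gives

$$\sum_i\Delta_i\le h(S\cup\{z_1,\dots,z_k\},Y_k)\le36\,\mathrm{OPT}_1.$$

By submodularity of coverage, $w_{y|Y}$ decreases pointwise as $Y$ grows. So, with $Y=Y_k$, all $y$ and $z$ satisfy

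$$\mathbb Ew_{y|Y}(I(S\cup\{z\}))\le36\,\mathrm{OPT}_1/k.$$

Add a node $x$ of weight zero, with edges of probability 1 to $S$. In the enlarged graph, the $n$ weightings $kw_{y|Y}/(36\,\mathrm{OPT}_1)$ are normalized. Submodularity also gives $c_{S'}\le c_Y+\sum_{y\in S'}w_{y|Y}$. Therefore

$$\mathbb E\max_{|S'|\le k}c_{S'}(I(S))\le h(S,Y)+k\,\mathbb E\max_yw_{y|Y}(I(x)),$$

and Theorem 3 completes the proof. □

**Theorem 4** *For every instance on $n$ nodes with budget $k\ge2$, and every $r\ge1$,*

$$\mathrm{OPT}_r=O(r^2n^{1/4}\log^{11}n)\,\mathrm{OPT}_1.$$

*Proof* Fix a policy. Let $S_i$ be its seed set in round $i$, and let $N_i$ be the set of nodes newly activated in that round. Edges between inactive nodes are unobserved. So, given the history before round $i$, the set $N_i$ is stochastically dominated by a fresh copy of $I(S_i)$. In particular, the pairs inside $N_i$ earn at most $\mathrm{OPT}_1$ in expectation.

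For $i<j$, condition on the history before round $j$. The expected profit between $N_i$ and $N_j$ is then at most $c_{S_j}(N_i)\le\max_{|S'|\le k}c_{S'}(N_i)$. This bound is increasing in $N_i$. Condition on the history before round $i$ and apply Lemma 9. Summing over the $r$ rounds and the $\binom r2$ pairs of rounds proves the theorem. □

Theorems 1 and 4 give the following, where $\tilde\Theta$ hides powers of $\log n$.

**Corollary 1** *Over instances on $n$ nodes:*

1. *The worst-case adaptivity gap is $\tilde\Theta(n^{1/4})$ for $2\le k\le\log^{O(1)}n$, and it is $n^{1/4+o(1)}$ for $2\le k\le n^{o(1)}$.*
2. *For $2\le r\le\log^{O(1)}n$, the supremum of $\mathrm{OPT}_r/\mathrm{OPT}_1$ over all instances and all budgets $k\ge2$ is $\tilde\Theta(n^{1/4})$.*

## 7 Conclusion

For pairwise profit under independent cascade, full-adoption feedback is worth a factor $\tilde\Theta(n^{1/4})$ in the worst case when seeds or rounds are polylogarithmically few. Parallel critical channels attain this factor with two seeds, and no directed network exceeds it by more than logarithmic factors. For larger budgets, our bounds on the adaptivity gap are $\Omega((n/k)^{1/4})$ and $O(k^2n^{1/4}\log^{11}n)$. Whether $(n/k)^{1/4}$ is the correct order for every $k$ remains open.
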